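# Exact Relaxation Method for Block Angular Linear Programs, with Expected Work Nearly Quadratic in the Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs with bounded variables and arbitrary real data that separate into $K$ blocks of size at most $s$ once $n$ constraints are dualized. Tseng's relaxation method stops finitely within $O(\varepsilon)$ of the optimal cost, and is exact when $\varepsilon$ is below a threshold that depends on the data. We give a randomized relaxation method whose tolerance depends on the dimensions alone. It measures complementary slackness against a reference vertex in each block, and chooses these vertices by extrapolating the upper bounds proved so far. We show that (i) the method finds exactly optimal primal and dual solutions in $O(Ks^6\log^2 s)$ iterations, (ii) it solves an expected $K^2(n+s+\log K)^{O(1)}$ linear programs, each with $O(n^2(n+s))$ variables and constraints, and (iii) if these are solved by the recent strongly polynomial algorithm for linear programming, it performs an expected $K^2(n+s+\log K)^{O(1)}$ arithmetic operations. Earlier bounds that are independent of the data have degree 50 in $K$ or are exponential in $n$.

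KEYWORDS: Linear programming decomposition, Lagrangian relaxation, relative complementary slackness, random sampling, arithmetic complexity.

## 1. Introduction

Our subject is the linear program

$$\begin{aligned}&\text{Minimize}&& a^Tx &&\textbf{(P)}\\ &\text{subject to}&& Ex=f, &&(1)\\ &&& Dx=b,\quad l\le x\le c, &&(2)\end{aligned}$$

where all data are real, the bounds $l$ and $c$ are finite, $E$ has $n\ge1$ rows, and $D$ is block diagonal with $K$ blocks. A variable that appears in no row of $D$ counts as a block. In a multicommodity flow problem, for instance, each commodity gives a block and (1) contains the joint capacity constraints.

We shift $x$ by $l$ and add slack variables for the upper bounds, which at most doubles the size of each block. Then (2) becomes $x=(x^1,\dots,x^K)\in X=X_1\times\dots\times X_K$, where

$$X_k=\{x^k\mid D^kx^k=b^k,\ x^k\ge0\}$$

is bounded. We use this form throughout. Let $s\ge2$ bound the numbers of rows and columns of every $D^k$, and let $m\le Ks$ be the number of variables. Dualizing (1) with a price vector $p\in\mathbb R^n$ gives

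$$\text{Maximize}\quad q(p)=p^Tf+\min\{(a-E^Tp)^Tx\mid x\in X\}.\qquad\textbf{(D)}$$

We write $d=n+1$ and $\sigma=n+s+\log_2K$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the drawing of a uniform random integer from a given range. We make no claim about the bit lengths of intermediate numbers. A *small program* is a linear program with $O(n^2(n+s))$ variables and constraints. Its size does not depend on $K$.

Solving (P) through (D) goes back to Dantzig and Wolfe [5]. Tseng [15] gave a dual ascent method based on $(\varepsilon,\delta)$-complementary slackness. He assumed that (P) is feasible and that the minimization defining $q$ always has a unique dual solution. He proved that the method stops finitely with a feasible solution within $O(\varepsilon)$ of the optimal cost, and that this solution is optimal if $\varepsilon$ is small enough. Both the number of iterations and the required $\varepsilon$ depend on the numerical data.

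Bounds that do not depend on the data are of two kinds. The first comes from multidimensional search [9], [11], [18]. Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [4] obtain $2^{O(n^2)}K(T\log K)^{n+1}$ operations, provided that each block can be solved in $T$ operations by an algorithm that accesses the costs through linear comparisons only. This is nearly linear in $K$ but exponential in $n$. The second kind ignores the blocks. Tardos [14] treated matrices with short entries, and OpenAI [12] recently gave a strongly polynomial algorithm for arbitrary data. Li, Tang and Fang [8] lowered its exponent. Their bound, applied to (P), has degree 50 in $K$.

In this paper we give a randomized method that solves (P) and (D) exactly, using an expected $K^2\sigma^{O(1)}$ small programs and as many further operations (Proposition 8). Together with [8], this gives an expected

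$$K^2\,(n+s+\log K)^{O(1)}$$

operations in all. Neither of Tseng's assumptions is needed, and nothing is assumed about the entries, the conditioning or the number of vertices of the blocks. The exponent of $K$ thus falls from 50 to 2, up to logarithmic factors, while the dependence on $n$ and $s$ stays polynomial. For fixed $n$ and $s$, the bound of [4] remains better. Like Tseng's method, ours works with an approximate form of complementary slackness. Unlike his, it solves the block problems exactly, uses no Tucker tableaus, and need not increase $q$ at every iteration.

Several ingredients are borrowed. Tightening the upper bound of a variable from an approximate dual solution is the device of Chubanov [2]. Extrapolation from past iterates is used, in additive form and for a different purpose, by Natura [10]. Proposition 2 is a multiplicative relative of a lemma of Goemans (see [13]), and a variant of the count of dissociated minors that [8] attributes to [12]. Proposition 4 is Clarkson's algorithm [3], [6]. The random scaling in Proposition 5 is that of precision sampling [1], and similar scalings give the subspace embeddings of [16]. Recovering a convex combination from a run of a cutting plane method follows [7]. What we add are the rule of §3, the iteration of §5, and their analysis.

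In §2 we define relative complementary slackness. In §3 we choose the reference vertices and bound how often they change. In §4 we develop the sampling tools. In §5 and §6 we describe the method and prove the main result. In §7 we apply it to multicommodity flows, and §8 concludes.

## 2. Relative Complementary Slackness

Until §6 we assume that (P) is feasible, and we fix an optimal solution $x^*$. It is used in the analysis only.

Let $A$ be the $d\times m$ matrix with first row $a^T$ and remaining rows $E$, and let $A^k$ consist of its columns in block $k$. For $w\in\mathbb R^d$ and $x\in X$ define

$$g_k(x,w)=w^TA^kx^k-\min_{\zeta\in X_k}w^TA^k\zeta,\qquad g(x,w)=\sum_{k=1}^Kg_k(x,w).$$

These quantities are nonnegative. Let $\mu(w)=\min_{x\in X}w^TAx$. If $w=(w_0,-p)$ and $x$ is feasible for (P), then

$$g(x,w)=w_0\,a^Tx-p^Tf-\mu(w).\tag{3}$$

For $w_0=1$ this is the duality gap $a^Tx-q(p)$. We fix the tolerance

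$$\varepsilon=\frac1{2ms^2}.$$

Let $y\in X$ be a *reference vector*. It need not satisfy (1). A pair $(x,p)$ satisfies *$\varepsilon$-complementary slackness relative to $y$* if $x$ is feasible for (P) and

$$g(x,w)\le\varepsilon\,g(y,w),\qquad w=(1,-p).\tag{4}$$

A vector $w\in\mathbb R^d$ is a *cut for $y$* if $g(y,w)>0$ and $g(x^*,w)\le\varepsilon g(y,w)$.

**Proposition 1**

(a) Suppose that $(x,p)$ satisfies $\varepsilon$-complementary slackness relative to $y$, and let $w=(1,-p)$. If $g(y,w)=0$, then $x$ and $p$ are optimal. Otherwise $w$ is a cut for $y$.

(b) Given a cut for $y$, we can find, by solving $K$ small programs, an index $j$ with $y_j>0$ and $x^*_j\le y_j/(2s^2)$.

**Proof:** (a) If $g(y,w)=0$, the duality gap is zero by (4). In any case (3) gives $g(x^*,w)\le g(x,w)$.

(b) Let $\pi^k$ be any optimal dual solution of $\min_{\zeta\in X_k}w^TA^k\zeta$, and let $r^k=(A^k)^Tw-(D^k)^T\pi^k\ge0$. Then $g(x,w)=r^Tx$ for all $x\in X$. Choose $j$ to maximize $r_jy_j$. This maximum is positive, and

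$$r_jx_j^*\le r^Tx^*\le\varepsilon\,r^Ty\le\varepsilon m\,r_jy_j .$$

Q.E.D.

A cut therefore proves an upper bound on one component of $x^*$. This alone does not limit the number of cuts well, because a block can have exponentially many vertices. We next choose $y$ so that only polynomially many cuts can fall on any block.

## 3. Estimating the Number of Reference Vertices

In this section we consider a single block and drop its superscript. If $X_k=\{0\}$, the block is never selected in Proposition 1(b), so we assume otherwise.

The block keeps a history $u(0),u(1),\dots$ of positive vectors of upper bounds. Every component of $u(0)$ equals the largest coordinate of any vertex of $X_k$, which is found by at most $s$ small programs. After $i$ updates the block is at *stage $i$*.

**Reference rule.** For $h=0,1,\dots,i$ in turn, let

$$e_j=\frac{u_j(i)^2}{u_j(h)}\qquad\text{for all } j,$$

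and minimize $\sum_jx_j/e_j$ over $X_k$. Stop at the first $h$ for which the minimum is at most $s^2$, and let $y$ be a minimizing vertex.

**Update rule.** When Proposition 1(b) gives an index $j$ in this block, set $u_j(i+1)=y_j/(2s^2)$ and keep the other components.

The vector $e$ is what the bounds would become if each one fell again by the factor by which it has fallen since stage $h$. The reference rule uses the longest history for which this guess can nearly be met. A minimizing vertex is obtained from any minimizer by Gaussian elimination in $s^{O(1)}$ operations.

By Proposition 1(b), $x^*\le u(i)$ at every stage. Hence $h=i$ always passes the test, and $y$ is well defined. Since $y_j\le s^2e_j$, induction shows that the bounds never increase and that an update of component $j$ gives

$$u_j(i+1)\le\frac{u_j(i)^2}{2u_j(h)}\le\frac{u_j(i)}2,\tag{5}$$

where $h$ is the index chosen at stage $i$.

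Call a number a *vertex ratio* if it equals $\kappa v/(\kappa'v')$, where $v,v'$ are positive coordinates of vertices of $X_k$ and $\kappa,\kappa'\in\{1,\dots,2s^2\}$. Vertex ratios can be arbitrarily large, but they cannot form a long chain of repeated squarings.

**Proposition 2** There is an integer $L=O(s^2\log s)$, depending on $s$ only, such that every sequence of vertex ratios with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$ for all $i$ has at most $L$ terms.

**Proof:** See Appendix A.

**Proposition 3** Each block is updated at most $sL(sL+1)=O(s^6\log^2s)$ times, however the cuts are obtained.

**Proof:** Minimize $\sum_{j:x_j^*>0}x_j/x_j^*$ over the face of $X_k$ on which $x_j=0$ whenever $x_j^*=0$. The minimum is at most $s$, so a minimizing vertex $v^*$ satisfies $v^*\le sx^*$. Let $\lambda=v^*/s$. Then $\lambda\le u(i)$ at every stage.

Divide the stages into phases, the first of which starts at stage 0. A phase that starts at $i_0$ continues as long as

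$$u_j(i)^2\ge\lambda_j\,u_j(i_0)\qquad\text{for all } j.\tag{6}$$

This holds at $i=i_0$. The first stage $i_1$ at which (6) fails starts the next phase, and we charge the finished phase to an index $j$ for which (6) fails.

*Each phase has at most $sL$ updates.* Let $i$ be a stage of the phase. By (6), the vector $e$ formed with $h=i_0$ satisfies $e\ge\lambda$, so $\sum_jv_j^*/e_j\le s^2$. The reference rule therefore chooses some $h\le i_0$, and $u(h)\ge u(i_0)$. If component $j$ is updated at stage $i$, then (5) gives

$$\frac{u_j(i_0)}{u_j(i+1)}\ \ge\ 2\left(\frac{u_j(i_0)}{u_j(i)}\right)^2 .$$

The left side is a vertex ratio. Its values at the successive updates of component $j$ in this phase form a sequence as in Proposition 2. So each component is updated at most $L$ times in the phase.

*At most $sL$ phases finish.* Suppose that a phase is charged to $j$. Then $\lambda_j>0$. The numbers $R(i)=u_j(i)/\lambda_j$ are vertex ratios, are at least 1, and do not increase. The failure of (6) says that

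$$R(i_1)^2<R(i_0).$$

Thus component $j$ was updated during the phase, and (5) gives $R(i_0)\ge2$. Take the values of $R$ at the starts of the phases charged to $j$, in reverse order of time. They form a sequence as in Proposition 2. So at most $L$ phases are charged to $j$.

There are therefore at most $sL+1$ phases, each with at most $sL$ updates. Q.E.D.

The bound involves neither $n$ nor the other blocks. It remains to find a cut, or an optimal pair, with work nearly linear in $K$.

## 4. Random Sampling and Sums of Polytopes

A *small polyhedron* is a subset of a space of dimension at most $d$ that is given as the projection of a system of $O(n+s)$ linear constraints in $O(n+s)$ variables. We use Clarkson's algorithm in the following form.

**Proposition 4** Suppose we are given a linear function and $J$ small polyhedra with nonempty intersection. With an expected $J(\sigma+\log J)^{O(1)}$ small programs and operations, we can find one of the following:

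(a) a recession direction of the intersection along which the function increases;

(b) a maximizer over the intersection, together with $O(d^2)$ of the polyhedra whose intersection gives the same maximum value.

**Proof:** See Appendix B.

For the rest of this section fix $\xi\in X$ and define the polytopes

$$P_k=A^k(\xi^k-X_k),\qquad Z=P_1+\dots+P_K=A(\xi-X).$$

Each contains the origin of $\mathbb R^d$, and

$$\max_{z\in P_k}w^Tz=g_k(\xi,w),\qquad \max_{z\in Z}w^Tz=g(\xi,w).$$

By duality, $g_k(\xi,w)\le\beta$ holds if and only if some $\pi$ satisfies

$$(D^k)^T\pi\le(A^k)^Tw,\qquad w^TA^k\xi^k-\pi^Tb^k\le\beta .\tag{7}$$

Proposition 4 can therefore handle the maximum of the $g_k$, which corresponds to the convex hull of the $P_k$. We need their sum, which can be $K$ times larger. A random scaling removes most of this loss.

Draw $U_1,\dots,U_K$ independently and uniformly from $\{1,\dots,K\}$, and let

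$$C=d\,(s+2\lceil\log_2K\rceil)+4,\qquad \alpha_k=\frac{CK}{U_k},\qquad M=\operatorname{conv}\bigcup_{k=1}^K\alpha_kP_k .\tag{8}$$

**Proposition 5** Let $\Lambda$ be a fixed line in $\mathbb R^d$. With probability at least $1/2$,

$$Z\subseteq M\qquad\text{and}\qquad \Lambda\cap M\subseteq 8CZ.\tag{9}$$

**Proof:** Abbreviate $g_k(\xi,w)$ to $g_k(w)$, and $g(\xi,w)$ to $g(w)$.

Fix a halfspace $\{z\mid w^Tz\le\beta\}$ that does not contain $Z$, so that $g(w)>\beta$. It can contain $M$ only if $\beta>0$ and $Cg_k(w)\le\beta$ for all $k$. In that case it contains $M$ exactly when $U_k\ge KCg_k(w)/\beta$ for all $k$. The probability of this is at most

$$\prod_k\Big(1+\frac1K-\frac{Cg_k(w)}\beta\Big)\le\exp\Big(1-\frac{Cg(w)}\beta\Big)<\exp(1-C).$$

Now work in the linear span of the $P_k$, which we may assume is nonzero. There $M$ has full dimension. Each $X_k$ has at most $2^s$ vertices, so the vertices of $M$ lie in a fixed set of at most $K^22^s$ points. Each facet of $M$ is affinely spanned by at most $d$ of them. Hence the halfspaces defining facets of $M$ belong to a fixed family of at most $2(K^22^s)^d$ halfspaces. If $Z\not\subseteq M$, one of these contains $M$ but not $Z$. This has probability at most

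$$2(K^22^s)^d\exp(1-C)\le2\exp(-3)<1/8.$$

For the second inclusion, describe $8CZ$ by finitely many inequalities of the form $w^Tz\le8Cg(w)$. Restricted to $\Lambda$, they form a system in one variable. So at most two of them define $\Lambda\cap8CZ$ within $\Lambda$, whether or not this set is empty. These two do not depend on the $U_k$. Such an inequality holds on $M$ if $g(w)=0$. Otherwise it fails on $M$ with probability at most

$$\sum_k\Pr\big[\alpha_kg_k(w)>8Cg(w)\big]=\sum_k\Pr\Big[U_k<\frac{Kg_k(w)}{8g(w)}\Big]\le\frac18 .$$

If both hold on $M$, then $\Lambda\cap M\subseteq8CZ$. The total probability of failure is at most $3/8$. Q.E.D.

Proposition 5 places certain points in a multiple of $Z$, but does not express them through the blocks. The next result does so, at the loss of a factor 2.

**Proposition 6** There is a procedure that, given $z\in\mathbb R^d$, either returns $\xi^+\in X$ with $A(\xi-\xi^+)=z/2$ or reports failure. It reports failure only if $z\notin Z$. It uses an expected $K\sigma^{O(1)}$ small programs and operations.

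**Proof:** See Appendix C.

## 5. The Relaxation Iteration

Let

$$\gamma=16C,\qquad N=\gamma\lceil\log_2(1/\varepsilon)\rceil,\qquad\theta=(1-1/\gamma)^N .$$

Then $\theta\le\varepsilon$. The iteration starts from $y$ and aims at a right hand side $f'$ that lies slightly beyond $f$, as seen from $Ey$. Each pass removes the fraction $1/\gamma$ of the residual, so $f$ is reached within $N$ passes.

### Relaxation Iteration

**Step 0** Let $y\in X$ consist of the current reference vertices of the blocks. Set

$$f'=\frac{f-\varepsilon Ey}{1-\varepsilon},\qquad\xi=y .$$

**Step 1** Repeat Steps 1.1 and 1.2 until $N$ passes have been completed. For the current $\xi$, write $z(t)=A\xi-(t,f')$ for $t\in\mathbb R$.

**1.1 (Price Step)** Draw new multipliers $\alpha_k$ as in (8). Apply Proposition 4 to the following problem in $(p,\beta)\in\mathbb R^d$, where $w=(1,-p)$:

$$\text{Maximize}\quad w^Tz(0)-\beta\qquad\text{subject to}\quad\alpha_k\,g_k(\xi,w)\le\beta,\quad k=1,\dots,K.\tag{10}$$

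The result is either a maximizer $(p,\beta)$, whose value we call $t$, or an improving recession direction $(p,\beta)$. In the second case put $w=(0,-p)$.

If $g(\xi,w)>\beta$, repeat Step 1.1. Otherwise go to Step 1.2 in the first case, and to Step 3 in the second.

**1.2 (Primal Step)** Apply Proposition 6 to $z(t)/(8C)$. If it reports failure, return to Step 1.1. Otherwise record $(t,p)$ and replace $\xi$ by $\xi^+$. This completes a pass.

**Step 2 (Optimality Check)** Let $(t,p)$ be a recorded pair with the largest $t$. Set $w=(1,-p)$ and

$$x=y+\frac{1-\varepsilon}{1-\theta}\,(\xi-y).$$

If $g(y,w)=0$, terminate the method with $x$ and $p$.

**Step 3 (Bound Update)** Apply Proposition 1(b) to $w$. In the block containing the resulting index, apply the update rule and then the reference rule. Exit.

### Validity of the Relaxation Iteration

**Proposition 7** If Step 2 is reached, then $(x,p)$ satisfies $\varepsilon$-complementary slackness relative to $y$. If Step 3 is reached, then $w$ is a cut for $y$. Both statements hold for every outcome of the random choices. An iteration uses an expected $K\sigma^{O(1)}$ small programs and operations.

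**Proof:** Problem (10) is feasible, and by (7) its constraints are small polyhedra. So Proposition 4 applies. For any $w=(w_0,-p)$, the definitions give the identities

$$w^Tz(0)-g(\xi,w)=p^Tf'+\mu(w),\tag{11}$$

$$\varepsilon w_0\,a^Ty+(1-\varepsilon)\big(p^Tf'+\mu(w)\big)=p^Tf+\mu(w)+\varepsilon g(y,w).\tag{12}$$

Suppose that Step 3 is entered from Step 1.1. Then $w_0=0$ and $w^Tz(0)>\beta\ge g(\xi,w)$. By (11) and (12),

$$p^Tf+\mu(w)+\varepsilon g(y,w)>0.$$

By (3), this says that $g(x^*,w)<\varepsilon g(y,w)$. Since $g(x^*,w)\ge0$, the vector $w$ is a cut for $y$.

Suppose instead that all $N$ passes are completed. Every recorded pair has $t=w^Tz(0)-\beta$ and $g(\xi,w)\le\beta$, so (11) gives

$$t\le p^Tf'+\mu(w).\tag{13}$$

Each pass satisfies $A(\xi-\xi^+)=z(t)/\gamma$, that is,

$$A\xi^+=\Big(1-\frac1\gamma\Big)A\xi+\frac1\gamma\,(t,f').$$

After $N$ passes, $A\xi=\theta Ay+(1-\theta)(\bar t,f')$, where $\bar t$ is a convex combination of the recorded values. Since $\theta\le\varepsilon$, the vector $x$ of Step 2 lies on the segment from $y$ to $\xi$, and so belongs to $X$. Moreover,

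$$Ax=\varepsilon Ay+(1-\varepsilon)(\bar t,f').$$

The last $n$ rows say that $Ex=f$. The pair chosen in Step 2 has $t\ge\bar t$. Hence the first row, together with (13) and (12), gives

$$a^Tx\le\varepsilon a^Ty+(1-\varepsilon)\big(p^Tf'+\mu(w)\big)=q(p)+\varepsilon g(y,w).$$

This is (4). If the method does not terminate here, then $w$ is a cut by Proposition 1(a).

To bound the work, consider one execution of Step 1.1 and let $\Lambda=\{z(t)\mid t\in\mathbb R\}$. This line is determined before the $\alpha_k$ are drawn. So (9) holds with probability at least $1/2$, whatever happened earlier. Assume that it holds.

The constraints of (10) say that $\max_{z\in M}w^Tz\le\beta$. The same holds for a recession direction, by positive homogeneity. Since $Z\subseteq M$, the test $g(\xi,w)\le\beta$ is passed. If (10) has a finite value $t$, linear programming duality gives

$$t=\max_p\ \min_{z\in M}\ w^T(z(0)-z)=\min\{t'\mid z(t')\in M\}.$$

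Thus $z(t)\in\Lambda\cap M\subseteq8CZ$, and Step 1.2 does not fail.

Step 1.1 is therefore executed at most $2N=\sigma^{O(1)}$ times in expectation. By Propositions 4 and 6, each execution and the Step 1.2 that follows it have conditional expected cost $K\sigma^{O(1)}$. Steps 2 and 3 solve $O(K)$ block problems and apply the reference rule once. By Proposition 3, that rule needs $s^{O(1)}$ small programs. Q.E.D.

## 6. Complexity of the Relaxation Method

The relaxation method computes $u(0)$ and a reference vertex for every block, and then performs relaxation iterations until one of them terminates. For part (c) below we use the following result.

> **Theorem** (Li, Tang and Fang [8, Theorem 1], improving [12]). A linear program with $\hat m\ge1$ inequality constraints, $\hat n$ variables and arbitrary real data can be solved deterministically in $O(\hat n\hat m^2+\hat m^{50})$ operations. The output is an optimal primal dual pair, or a certificate of unboundedness or infeasibility.

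Propositions 3 and 7 now give our main result.

**Proposition 8** Let (P) have arbitrary real data, finite bounds, $n$ dualized constraints and $K$ blocks of size at most $s$.

(a) If (P) is feasible, the relaxation method terminates with probability one. It never performs more than $1+KsL(sL+1)=O(Ks^6\log^2s)$ iterations, and its output is exactly optimal for (P) and (D).

(b) We can decide whether (P) is feasible, and if so solve (P) and (D) exactly, with an expected $K^2(n+s+\log K)^{O(1)}$ small programs and further operations.

(c) If the small programs are solved by the algorithm of [8], the expected total number of operations is $K^2(n+s+\log K)^{O(1)}$.

**Proof:** By Proposition 7, each iteration ends with probability one. Every iteration except the last produces a cut and updates one block. Proposition 3 bounds the number of such updates. The last iteration gives optimal solutions by Propositions 7 and 1(a). This proves (a).

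Initialization takes $O(Ks)$ small programs. Multiplying the bound in (a) by the expected cost of an iteration proves (b) for feasible problems. In general, first find some $x^0\in X$ by solving $K$ small programs. If there is none, (P) is infeasible. Otherwise apply the method to

$$\min\{\tau\mid Ex+\tau(f-Ex^0)=f,\ x\in X,\ 0\le\tau\le1\}.$$

This problem has $K+1$ blocks and the feasible solution $(x^0,1)$. Its value is zero exactly when (P) is feasible. This proves (b).

By the theorem above, each small program takes $(n+s)^{O(1)}$ operations. This proves (c). Q.E.D.

Parts (a) and (b) do not depend on [8] or [12].

## 7. Multicommodity Flows with Gains

Consider $K$ commodities on a directed network with $\nu$ nodes and arcs in total. Each commodity has its own supplies, costs, arc gains and finite arc capacities. On each arc, a weighted sum of the commodity flows is limited by a joint capacity. All these data may be arbitrary real numbers, so the bound of [14] does not apply.

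We dualize the joint capacity constraints. Their slack variables have finite bounds that follow from the individual capacities, and we collect them in one more block. Each commodity forms a block, and both $n$ and $s$ are $O(\nu)$. By Proposition 8(c), an optimal flow and optimal prices for the joint capacities can be found in an expected

$$K^2(\nu+\log K)^{O(1)}$$

operations. The same bound holds if $\nu^{O(1)}$ arbitrary side constraints are added to each commodity, and $\nu^{O(1)}$ more are added across the commodities.

## 8. Conclusion and Extensions

We have shown that a tolerance depending only on the dimensions suffices for exact decomposition, provided that complementary slackness is measured against suitably chosen vertices. The number of iterations is linear in the number of blocks, and the expected work per iteration is nearly linear. Propositions 1 and 3 hold for any way of producing cuts, so a faster replacement for Step 1 would lower the work without changing the iteration bound.

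The polynomial in $n$ and $s$ has high degree, and we do not claim practical efficiency. We also leave open whether the bound for arbitrary real blocks can be made nearly linear in $K$, and whether it can be attained deterministically.

## Appendix A

Here we prove Proposition 2. Let $\rho_1,\dots,\rho_\ell$ be vertex ratios with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$.

By induction, $\rho_i\ge2\rho_1\cdots\rho_{i-1}$. For $I\subseteq\{1,\dots,\ell\}$ let $\rho_I=\prod_{i\in I}\rho_i$. If $I\ne I'$ and the largest element of their symmetric difference lies in $I$, then $\rho_I\ge2\rho_{I'}$. So, in increasing order, each of the $2^\ell$ numbers $\rho_I$ exceeds the sum of its predecessors. Consequently the $2^{2^\ell}$ sums of subfamilies of these numbers are all distinct.

Let $\omega$ be the vector of entries of $D^k$ and $b^k$. It has at most $s(s+1)$ components. By Cramer's rule, each positive coordinate of a vertex is, up to sign, a quotient of two minors of $[D^k\ b^k]$ of order at most $s$. Hence

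$$\rho_i=F_i(\omega)/G_i(\omega),\qquad G_i(\omega)\ne0,$$

where $F_i$ and $G_i$ are integer polynomials of degree at most $2s$. In each of them, the absolute values of the coefficients sum to at most $H=2s^2(s!)^2$.

Multiply the distinct sums above by $\prod_iG_i(\omega)\neq0$. Each becomes the value at $\omega$ of a sum of at most $2^\ell$ polynomials of the form

$$\prod_{i\in I}F_i\prod_{i\notin I}G_i .$$

Such a sum has degree at most $2s\ell$ and integer coefficients of absolute value at most $(2H)^\ell$. There are at most $(2s\ell+1)^{s(s+1)}$ possible monomials and at most $(6H)^\ell$ choices for each coefficient. Distinct values require distinct polynomials. Taking logarithms, we obtain

$$2^\ell\le\ell\,(2s\ell+1)^{s(s+1)}\log_2(6H).$$

Thus $\ell=O(s^2\log(s\ell))$, which implies $\ell=O(s^2\log s)$. Q.E.D.

## Appendix B

Here we prove Proposition 4, following [3] and [6]. Denote the polyhedra by $\Omega_1,\dots,\Omega_J$.

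Order points first by decreasing objective value, then by increasing $L_\infty$-norm, and then lexicographically. The set of points strictly preceding a given point is convex.

Suppose first that the search is confined to a polyhedron $\Omega_0$ that meets $\bigcap_i\Omega_i$, on which the objective is bounded above, and whose description has the size of a small program. For each index set $R$, the set $\Omega_0\cap\bigcap_{i\in R}\Omega_i$ has a first point $\zeta(R)$. If $|R|=O(d^2)$, this point is found by $O(d)$ small programs.

Let $\delta=d+1$. Apply Helly's theorem to the parts of the sets $\Omega_0\cap\Omega_i$, $i\in R$, that strictly precede $\zeta(R)$. It shows that $\zeta(R)=\zeta(B)$ for some $B\subseteq R$ with $|B|\le\delta$. We call $B$ a *basis* of $R$.

Give every index weight 1 and repeat the following round. Draw $6\delta^2$ indices independently, in proportion to their weights, and let $R$ be the set drawn. Using $J$ small programs, find the *violators*, that is, the indices $i$ with $\zeta(R)\notin\Omega_i$. If there are none, stop. If they carry at most the fraction $1/(3\delta)$ of the total weight, double their weights.

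Among $6\delta^2+1$ draws, at most $\delta$ have the property that their removal changes the first point. By symmetry, the expected weight fraction of the violators is at most $\delta/(6\delta^2+1)$. By Markov's inequality, a round stops or doubles with probability at least $1/2$.

Fix a basis $B$ of the whole family. If $B$ contains no violator, then $\zeta(R)=\zeta(B)$ and there are no violators at all. So every doubling includes a member of $B$. After $\tau$ doublings, comparing the heaviest member of $B$ with the total weight gives

$$2^{\tau/\delta}\le J\exp\big(\tau/(3\delta)\big).$$

Hence $\tau=O(d\log J)$, and the expected number of rounds is $O(1+d\log J)$.

We run this procedure twice. The first run uses the recession cones of the $\Omega_i$, obtained by making their defining systems homogeneous, and takes $\Omega_0$ to be the unit ball of the $L_\infty$-norm. If its maximum is positive, we have outcome (a). Otherwise its last sample $R_0$ shows that the objective is bounded above on $\bigcap_{i\in R_0}\Omega_i$. The second run uses the $\Omega_i$ themselves, with this intersection as $\Omega_0$. Its last sample, together with $R_0$, gives outcome (b). Q.E.D.

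## Appendix C

Here we prove Proposition 6. If $z=0$ we return $\xi$, so assume that $z\ne0$.

We use the cutting plane method of Yamnitsky and Levin [17]. Given a simplex in dimension at most $d$ and a halfspace whose boundary passes through its centroid, it finds a simplex that contains their intersection and has at most $1-\Omega(1/d^2)$ times the volume of the old one. Each step takes $d^{O(1)}$ operations.

*Reduction to a bounded set.* We keep a subspace $S$ containing $z$, initially $\mathbb R^d$, such that

$$z\in Z\quad\text{implies}\quad z\in Z_S:=\sum_k(P_k\cap S).\tag{14}$$

For $w\in S$ let $h_k(w)=\max\{w^Tv\mid v\in P_k\cap S\}$, and define

$$W=\{w\in S\mid w^Tz\ge0,\ \ h_k(w)\le1\text{ for all }k\}.$$

The set $W$ contains the origin and has full dimension $d'=\dim S$. As in (7), it is an intersection of small polyhedra.

For $i=1,\dots,d'$, choose a nonzero linear function $\varphi_i$ on $S$ that vanishes at $w_1,\dots,w_{i-1}$. Use Proposition 4 twice to find a point $w_i\in W$ maximizing $|\varphi_i|$.

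One of these calls may return a recession direction $w^\circ\ne0$ instead. Then $h_k(w^\circ)=0$ for all $k$, and $(w^\circ)^Tz\ge0$. If $(w^\circ)^Tz>0$, then $z\notin Z_S$ and we report failure. If $(w^\circ)^Tz=0$, then in any representation $z=\sum_kv_k$ with $v_k\in P_k\cap S$, every $v_k$ is orthogonal to $w^\circ$. We replace $S$ by $S\cap(w^\circ)^\perp$, which preserves (14), and start again. This happens fewer than $d$ times.

Eventually we obtain a basis $w_1,\dots,w_{d'}$ of $S$. Scale $\varphi_i$ so that $\varphi_i(w_i)=1$. Then $|\varphi_i|\le1$ on $W$. Applying $\varphi_i$ to a point $w=\sum_j\lambda_jw_j$ of $W$ gives

$$|\lambda_i|\le1+\sum_{j>i}|\lambda_j|,$$

so $\sum_j|\lambda_j|<2^{d}$. In the coordinates $\lambda$, the set $W$ therefore lies in a known simplex of volume $2^{O(d^2)}$. It also contains $0,w_1,\dots,w_{d'}$, so its volume is at least $1/d'!$.

*Generating points of $Z$.* Run the cutting plane method from this simplex, with an initially empty list $V$. Let $w$ be the current centroid.

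- If $w^Tz\le1$, keep the halfspace $\{w'\mid (w')^Tz\ge w^Tz\}$.
- Otherwise solve $K$ small programs to find $v\in Z_S$ maximizing $w^Tv$. If $w^Tv\le1$, then $z\notin Z_S$ and we report failure. If $w^Tv>1$, add $v$ to $V$, store a point $x_v\in X$ with $v=A(\xi-x_v)$, and keep the halfspace $\{w'\mid (w')^Tv\le w^Tv\}$.

By (14), every failure reported above implies that $z\notin Z$. Suppose that none occurs. After $O(d^3(d+\log K))$ steps, the simplex has volume less than $(2K)^{-d'}/d'!$. With $V$ the final list, every halfspace that was kept contains

$$Y=\{w\in W\mid w^Tz\ge1,\ \ w^Tv\le1\text{ for all }v\in V\}.$$

So $Y$ also has volume less than $(2K)^{-d'}/d'!$.

We claim that $\hat w^Tz\le2$ for every $\hat w\in S$ satisfying

$$h_k(\hat w)\le1\ \text{ for all }k,\qquad\hat w^Tv\le1\ \text{ for all }v\in V.\tag{15}$$

Suppose that $\hat w^Tz>2$. For $w\in W$ and $v\in V$ we have $w^Tv\le\sum_kh_k(w)\le K$. It follows that

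$$\tfrac12\hat w+\tfrac1{2K}W\subseteq Y.$$

The left side has volume at least $(2K)^{-d'}/d'!$. This contradiction proves the claim.

*Recovering $\xi^+$.* Apply Proposition 4 to maximize $\hat w^Tz$ subject to (15). We obtain a set $R$ of $O(d^2)$ blocks and a set $V'\subseteq V$ of $O(d^2)$ points whose constraints already imply $\hat w^Tz\le2$. By the separation theorem, $z/2$ lies in the convex hull of the origin, the points of $V'$, and the sets $P_k\cap S$ with $k\in R$. Hence the following small program is feasible:

$$\frac z2=\sum_{k\in R}A^k(\lambda_k\xi^k-\zeta^k)+\sum_{v\in V'}\lambda_vv,$$

$$D^k\zeta^k=\lambda_kb^k,\quad\zeta^k\ge0\quad(k\in R),\qquad\lambda\ge0,\qquad\sum_{k\in R}\lambda_k+\sum_{v\in V'}\lambda_v\le1 .$$

Solve it. If $\lambda_k=0$, then $\zeta^k=0$, because $X_k$ is bounded. If $\lambda_k>0$, let $x_{(k)}\in X$ be $\xi$ with its $k$th block replaced by $\zeta^k/\lambda_k$. Then

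$$\xi^+=\xi+\sum_{k\in R,\ \lambda_k>0}\lambda_k(x_{(k)}-\xi)+\sum_{v\in V'}\lambda_v(x_v-\xi)$$

is a convex combination of points of $X$, and $A(\xi-\xi^+)=z/2$.

The procedure makes $O(d^2)$ calls to Proposition 4, each with $K+\sigma^{O(1)}$ polyhedra. It also takes $\sigma^{O(1)}$ cutting plane steps, each with at most $K$ small programs. Its expected cost is therefore $K\sigma^{O(1)}$. Q.E.D.
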